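# Sharp limits of false discovery rate control in a semiparametric mixture model with unknown null variance

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Empirical null; false discovery rate; minimax lower bound; semiparametric mixture models; symmetry.

*MSC 2020:* Primary 62G10; secondary 62C20

*Abstract:* We study $n$ independent right-tailed tests at a fixed false discovery rate $\alpha<1/2$. The null distribution is centred normal with unknown variance, and a proportion at most $\varepsilon_n\to0$ of the statistics is non-null. For arbitrary alternatives, it is known that the Benjamini–Hochberg oracle, which is given the variance, cannot be matched once $\varepsilon_n\log n\to\infty$. We suppose that the alternative density is symmetric about an unknown point at least $m_n\ge n^{-o(1)}$ null standard deviations to the right of zero. The variance then still cannot be estimated with relative error $o(\varepsilon_n)$, yet the oracle can be matched if and only if $\varepsilon_n\min(\log n,m_n^{-2})\to0$. Beyond this boundary we find the exact minimax loss among rules that reject only positive statistics. Its formula changes at $m_n\sqrt{\log n}=\pi$. One procedure attains the bound without knowing $\varepsilon_n$ or $m_n$. We also find the exact loss for arbitrary alternatives.

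## 1. INTRODUCTION

Suppose that $n$ independent test statistics have the density

$$h(x)=w\phi_\sigma(x)+(1-w)f(x-\mu),\quad x\in\mathbb R,\tag{1}$$

where $\phi_\sigma$ is the normal density with mean 0 and unknown standard deviation $\sigma$, $f$ is an unknown even density, and $\mu$ and $w$ are unknown. We write $w$ for the null proportion because the number $\pi$ appears in the results.

Bordes, Delmas, & Vandekerkhove (2006) studied model (1) with a known null component, using the symmetry of $f$ for identification. Xiang, Yao, & Wu (2014) allowed an unknown null parameter and introduced a minimum profile Hellinger distance (MPHD) estimator. They fitted $\sigma$ to breast cancer data, selected genes from the fitted mixture and reported estimated false discovery rates (FDR). Their theory covers only a known null component. Ma & Yao (2015) later gave identifiability conditions and an efficient estimator when the null parameter is unknown. These results concern estimation at a fixed distribution. They do not say how many discoveries can be made with a guaranteed FDR when $\sigma$ is learned from the same data.

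The closest work on that question is Roquain & Verzelen (2022), who examined the empirical null of Efron (2004) under arbitrary alternatives. They considered two-sided tests with unknown null mean and variance, and took as oracle the procedure of Benjamini & Hochberg (1995), or BH, run with the true null. The oracle can be mimicked when the non-null proportion $\varepsilon$ satisfies $\varepsilon\log n\to0$, and cannot when $\varepsilon\log n\to\infty$. The reason is that $\sigma$ is determined only up to a relative error of order $\varepsilon$, which distorts a $p$-value at $t$ standard deviations by a factor $\exp\{O(\varepsilon t^2)\}$, and $t^2$ can reach $2\log n$. Carpentier et al. (2021) passed this barrier for alternatives that stochastically dominate the null, where the left tail gives accurate estimates of the null parameters.

In this article, we determine how far FDR control can be taken in model (1) with right-tailed tests. Symmetry does not remove the error of order $\varepsilon$ in $\sigma$; see Example 1. It helps in another way. If the data are compatible with too large a value of $\sigma$, there must be non-null mass in the left tail. Its mirror image about $\mu$ lies in the right tail, where it produces enough discoveries to bring the rejection threshold down to a range in which the error does little harm.

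As a result, if $\varepsilon\to0$ and $\mu\ge m\sigma$ with $m\ge n^{-o(1)}$, the boundary becomes $\varepsilon\min(\log n,m^{-2})\to0$. We prove matching lower and upper bounds, with exact constants, in every limiting regime of $\varepsilon\log n$ and $m/\sqrt\varepsilon$. The lower bound covers every rule that rejects only positive statistics, including rules built on the MPHD estimator, and it persists on identifiable submodels.

Several tools come from earlier work. Roquain & Verzelen (2022) introduced the power criterion, the two-model approach to FDR lower bounds and confidence regions for the null. Maximizing a $p$-value over a confidence set is due to Berger & Boos (1994). Butucea & Vandekerkhove (2014) used Fourier transforms to exploit symmetry in a related mixture model.

Section 2 defines the criterion and the procedure and states the theorems. Section 3 gives two examples, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

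## 2. OPTIMAL FDR CONTROL

### 2.1. Introduction of the Level Ratio

A *model* is a triple $P=(w,\sigma,q)$, where $q\ge0$ has integral $1-w$. The pairs $(X_i,Z_i)$, $i\le n$, are independent, and only the $X_i$ are observed. With probability $w$, $Z_i=0$ and $X_i$ has density $\phi_\sigma$. Otherwise $Z_i=1$ and $X_i$ has density $q/(1-w)$.

Let $H$ and $Q$ be the measures with densities $h=w\phi_\sigma+q$ and $q$. A bar denotes an upper tail, as in $\bar H(t)=H[t,\infty)$, and $\phi$ and $\bar\Phi$ refer to the standard normal law. We use the classes

$$\begin{aligned}
\mathscr A(\varepsilon)&=\{P:\ w\ge1-\varepsilon\},\\
\mathscr S(\varepsilon,m)&=\{P\in\mathscr A(\varepsilon):\ q\text{ is symmetric about some }\mu\ge m\sigma\},\\
\mathscr S&=\{P:\ w\ge1/2,\ q\text{ is symmetric about some }\mu\in\mathbb R\}.
\end{aligned}$$

A *procedure* is a measurable rule that selects a set $R\subset\{i:X_i>0\}$. Thus a hypothesis whose right-tailed $p$-value exceeds $1/2$ is never rejected. Put

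$$\mathrm{FDR}_P(R)=E_P\frac{\#\{i\in R:Z_i=0\}}{\max(|R|,1)},\qquad \mathrm{TD}(R)=\#\{i\in R:Z_i=1\}.$$

Given $p$-values $p_1,\dots,p_n$, BH at level $\beta$ rejects $\{i:p_i\le\beta K/n\}$, where $K$ is the largest integer such that at least $K$ of the $p_i$ are at most $\beta K/n$. The oracle $R^*_\beta$ applies this rule to $p_i=\bar\Phi(X_i/\sigma)$.

Fix $\alpha\in(0,1/2)$ throughout. A number $\rho\in(0,1)$ is *attainable* on a sequence of classes $\mathscr P_n$ if there are procedures $R_n$ such that

$$\limsup_n\sup_{P\in\mathscr P_n}\mathrm{FDR}_P(R_n)\le\alpha,\qquad
\lim_n\sup_{P\in\mathscr P_n}P\{\mathrm{TD}(R_n)<\mathrm{TD}(R^*_{\rho\alpha})\}=0.\tag{2}$$

The *optimal level ratio* $\rho^*$ is the supremum of the attainable numbers, or 0 if there are none. We say that the oracle can be matched if $\rho^*=1$.

### 2.2. Procedure

We use a Hellinger-type distance over closed half-lines $I$,

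$$\Delta(H,H')=\sup_I\left|H(I)^{1/2}-H'(I)^{1/2}\right|.$$

Let $k=\lceil n/\log^2n\rceil$ and $r=n^{-1/2}\log^2n$, and let $\hat H_j$ be the empirical measure of $X_1,\dots,X_j$. For a working class $\mathscr W$, equal to $\mathscr S$ or $\mathscr A(\varepsilon_n)$, define $\hat R$ as follows.

**Step 1:** Form $\mathscr C=\{P\in\mathscr W:\Delta(H,\hat H_k)<r\}$. For $t>0$, profile out the parameters by setting

$$\hat p(t)=\sup_{P\in\mathscr C}w\bar\Phi(t/\sigma).$$

Put $\hat p(t)=1$ if $t\le0$ or $\mathscr C$ is empty.

**Step 2:** Apply BH at level $\alpha$ to $\hat p(X_1),\dots,\hat p(X_n)$.

The rule is measurable because $\Delta(H,\hat H_k)$ is continuous in the data and the inequality defining $\mathscr C$ is strict. With $\mathscr W=\mathscr S$, it depends on neither $\varepsilon_n$ nor $m_n$.

### 2.3. Asymptotic Results

The first theorem gives FDR control on the whole working class.

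**Theorem 1.** $\sup_{P\in\mathscr W}\mathrm{FDR}_P(\hat R)\le\alpha+O(1/\log n)$.

The next theorem gives the exact loss at the $1/\log n$ boundary for arbitrary alternatives. It also shows that symmetry about zero is of no help.

**Theorem 2.** *Suppose that $0<\varepsilon_n\to0$ and $\varepsilon_n\log n\to\lambda\in[0,\infty]$. On both $\mathscr A(\varepsilon_n)$ and $\mathscr S(\varepsilon_n,0)$,*

$$\rho^*=\exp\left(-\sqrt{2\pi e}\,\lambda\right).$$

*Every $\rho<\rho^*$ is attained by $\hat R$ with $\mathscr W=\mathscr A(\varepsilon_n)$.*

For the main result, define

$$M(u,\theta)=\frac{e^{2u}-1}{1-e^{-2u/\theta}},\qquad u,\theta>0.$$

This function increases in $\theta$. It also increases in $u$, being the product of $(e^{2u}-1)/u$ and $u/(1-e^{-2u/\theta})$. Note that $M(u,1)=e^{2u}$.

**Theorem 3.** *Suppose that*

1. *$0<\varepsilon_n\to0$ and $\varepsilon_n\log n\to\lambda\in[0,\infty]$;*
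2. *$m_n/\sqrt{\varepsilon_n}\to a\in[0,\infty]$;*
3. *$n^cm_n\to\infty$ for every $c>0$.*

*Then the optimal level ratio on $\mathscr S(\varepsilon_n,m_n)$ is as follows.*

*(i) If $\lambda=0$ or $a=\infty$, then $\rho^*=1$.*

*(ii) If $a=0$, then $\rho^*=e^{-2\lambda}$.*

*(iii) If $\lambda>0$ and $0<a<\infty$, let $\theta=\min(1,a\sqrt\lambda/\pi)$ and let $\ell_\alpha$ be the unique positive root of*

$$(1-e^{-\ell})\,M\!\left(a\sqrt{(1+\theta)\ell},\ \theta\right)=\frac{1-\alpha}{\alpha}.\tag{3}$$

*Then*

$$\rho^*=\exp\left[-\min\left\{\ell_\alpha,\ \frac{2\lambda}{1+\theta}\right\}\right].\tag{4}$$

*In all cases, for every $\rho<\rho^*$, the procedure with $\mathscr W=\mathscr S$ satisfies $P(R^*_{\rho\alpha}\subset\hat R)\to1$ uniformly on $\mathscr S(\varepsilon_n,m_n)$.*

Under these conditions, $\rho^*=1$ exactly when $\varepsilon_n\min(\log n,m_n^{-2})\to0$, and $\rho^*=0$ exactly when this quantity tends to infinity. The gain extends to small fixed proportions.

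**Corollary 1.** *For every $m>0$ and $\rho\in(0,1)$, there is $\varepsilon_0>0$ such that $\hat R$ with $\mathscr W=\mathscr S$ attains $\rho$ on $\mathscr S(\varepsilon_0,m)$. In contrast, $\rho^*=0$ on $\mathscr A(\varepsilon_0)$ for every fixed $\varepsilon_0>0$.*

**Remark 1.** In case (iii), $a\sqrt\lambda=\lim m_n\sqrt{\log n}$, so the formula changes when this limit equals $\pi$. To see why, take two models with centres $\mu$ and $\mu+d$. The function $\sin\{\pi(x-\mu)/d\}$ is odd about both centres, so only the normal components contribute to its mean. That contribution carries the factor $e^{-\pi^2/(2d^2)}$, which crosses $n^{-1/2}$ at $d=\pi/\sqrt{\log n}$.

**Remark 2.** The lower bounds persist if $f$ must be smooth with compact support, of unrestricted length. Every even density is within total variation $n^{-2}$ of such an $f$, and the substitution changes the quantities in (2) by at most $1/n$. This submodel is identifiable for $w<1$, since the tail of $h$ determines $w$ and $\sigma$.

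## 3. EXAMPLES

*Example 1 (The null variance is not determined).* Let $0<\varepsilon<1$ and $s=1+\varepsilon/2$. The function $D=s\phi_s-\phi$ is even and nonnegative, with integral $s-1$. For $\mu\ge m$,

$$\frac{\phi(x)+\{D(x)+D(x-2\mu)\}}{2s-1}=\frac{s\phi_s(x)+D(x-2\mu)}{2s-1}.$$

The left side is model (1) with scale 1 and centre $\mu$. The right side has scale $s$ and centre $2\mu$. Both belong to $\mathscr S(\varepsilon,m)$. Hence, however large $m$ is, no estimator of $\sigma$ has relative error $o(\varepsilon)$ uniformly on this class. Bordes, Delmas, & Vandekerkhove (2006) gave examples of this reflection type for a known null.

*Example 2 (Proportions much larger than $1/\log n$).* When $\lambda=\infty$, arbitrary alternatives give $\rho^*=0$. In model (1) with $0<a<\infty$, we have $\theta=1$, and (3) becomes

$$a=\frac{\log[(1-\alpha)/\{\alpha(1-\rho^*)\}]}{\sqrt{8\log(1/\rho^*)}}.$$

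Table 1 evaluates this limiting formula.

TABLE 1: Value of $a=\lim m_n/\sqrt{\varepsilon_n}$ that gives the level ratio $\rho^*$ when $\lambda=\infty$.

| $\alpha$ | $\rho^*=0.1$ | $\rho^*=0.5$ | $\rho^*=0.9$ |
|---|---|---|---|
| 0.05 | 0.71 | 1.54 | 5.72 |
| 0.10 | 0.54 | 1.23 | 4.90 |

## 4. DISCUSSION

Theorem 3 gives the exact minimax cost of an unknown null variance for right-tailed testing in model (1) when $\varepsilon_n\to0$ and $m_n\ge n^{-o(1)}$. Even a very small shift matters. Under condition 3, a shift of order $o(\sqrt{\varepsilon_n})$ reduces the exponent from $\sqrt{2\pi e}\,\lambda\approx4.13\lambda$ to $2\lambda$.

The bounds are uniform over a class of models. They neither prove nor contradict the pointwise asymptotic theory conjectured by Xiang, Yao, & Wu (2014). The lower bounds use the restriction to positive statistics, which prevents a rule from collecting discoveries in the left tail that the oracle ignores.

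We have not treated two-sided tests, an unknown null mean, polynomially small shifts or the exact ratio for a fixed proportion. The procedure $\hat R$ shows that the bounds are sharp, and we have not studied its computation or its behaviour in small samples.

## APPENDIX

We drop the index $n$ from $\varepsilon_n$ and $m_n$. For $s\ge1$, put $\delta=(1-s^{-2})/2$. Then $\phi(t/s)=\phi(t)e^{\delta t^2}$, and $\delta\sim s-1$ as $s\to1$. Since $\bar\Phi(t)/\phi(t)$ decreases and $t\bar\Phi(t)/\phi(t)$ increases,

$$e^{\delta t^2}\le\bar\Phi(t/s)/\bar\Phi(t)\le se^{\delta t^2},\qquad t\ge0.\tag{5}$$

If $t\to\infty$, $\delta t^2\to L$ and $yt\to y_0$, with $L$ and $y_0$ finite, then

$$\frac{\bar\Phi\{(t+y)/s\}}{\bar\Phi(t)}\to e^{L-y_0},\qquad\frac{\phi\{(t+y)/s\}}{\phi(t)}\to e^{L-y_0}.\tag{6}$$

Let $\mathcal E_n$ be the event that $\Delta(H,\hat H_k)<r$ and $\Delta(H,\hat H_n)<r$.

**Lemma 1.** *For large $n$ and every model, $P(\mathcal E_n^c)\le8(n+1)n^{-(\log n)/4}$.*

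*Proof.* The Kullback–Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. Chernoff's bound therefore gives, for $j\ge k$ and fixed $I$,

$$P\{|\hat H_j(I)^{1/2}-H(I)^{1/2}|\ge r/2\}\le2e^{-kr^2/4}\le2n^{-(\log n)/4}.$$

Apply this to left and right half-lines with $H(I)^{1/2}=i/n$, $0\le i\le n$. Monotonicity extends the bound to all half-lines at a cost of $1/n<r/2$. ∎

*Proof of Theorem 1.* Put $p_i^0=w\bar\Phi(X_i/\sigma)$. On $\{Z_i=0\}$, its distribution is Lebesgue measure on $(0,w)$. On the event $\{P\in\mathscr C\}$, we have $\hat p(X_i)\ge p_i^0$. We bound the contribution of each $i$ to the FDR on this event.

For $i>k$, we use the standard leave-one-out argument. Let $K_i$ be the number of rejections when the $i$th $p$-value is replaced by zero. It is independent of $(X_i,Z_i)$. If $i\in\hat R$, then $|\hat R|=K_i$ and $p_i^0\le\alpha K_i/n$. The contribution is thus at most $\alpha/n$.

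For $i\le k$, rejection implies $p_i^0\le\alpha|\hat R|/n$. The contribution is at most

$$\int_0^\alpha\min\{1,\alpha/(nu)\}\,\mathrm du=\alpha(1+\log n)/n.$$

Hence the FDR is at most $\alpha+\alpha k(\log n)/n+P(\mathcal E_n^c)$. ∎

The next lemma supplies both lower bounds.

**Lemma 2.** *Let $\varepsilon\to0$ and $m\ge0$. Let $P_1,P_2\in\mathscr S(\varepsilon,m)$ be sequences of models with scales $1$ and $s>1$ and with $\limsup(1-w_j)/\varepsilon<1$. Let $T=\tau/\sqrt\varepsilon$, where $\tau>0$ is fixed. Suppose that $\nu=n\bar\Phi(T)\to\infty$, that $\delta T^2\to\ell\in(0,\infty)$, and that*

$$\int(\sqrt{h_1}-\sqrt{h_2})^2=o(1/n),\qquad\bar H_1(T+1)=o\{\bar\Phi(T)\}.$$

*Suppose also that, for a constant $0\le\psi<(1-\alpha)/\alpha$ and $G=e^\ell(1+\psi)$,*

$$\sup_{[0,T+1]}\frac{q_2}{\phi_s}\le\psi+o(1),\qquad\sup_{[0,T+1]}\frac{h_1}{\phi}\le G+o(1),\qquad\inf_{[T,T+1]}\frac{h_1}{\phi}\ge G-o(1).\tag{7}$$

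*Then $\rho^*\le e^{-\ell}$ on $\mathscr S(\varepsilon,m)$.*

*Proof.* Suppose that procedures $R$ attain some $\rho>e^{-\ell}$. Choose $\chi>0$ with

$$1/(\rho\alpha)<G+\chi<e^\ell/\alpha.$$

Put $\zeta=2\chi\bar\Phi(T)$, which is $o(\varepsilon)$. Replace $w_j$ by $(1-\zeta)w_j$ and $q_j$ by $(1-\zeta)q_j+\zeta\phi_b(\cdot-\mu_j)$, where $\mu_j$ is the centre of $q_j$. Take $b=b_n\ge1/\phi(T+1)$ so large that the two added normal densities have squared Hellinger distance at most $n^{-2}$, and each gives mass $1/2+o(1)$ to $(T+1,\infty)$.

The new models lie in $\mathscr S(\varepsilon,m)$ and satisfy (7). The Hellinger condition holds by convexity, so the two laws of $(X_1,\dots,X_n)$ have total variation distance $o(1)$. We now have $\bar H_1(T+1)\sim\chi\bar\Phi(T)$.

Under $P_1$, the number $J_1$ of observations above $T+1$ is $\{\chi+o_p(1)\}\nu$. There are $\{G+\chi+o_p(1)\}\nu$ observations above $T$, of which $\{1+o_p(1)\}\nu$ are null. Since $\rho\alpha(G+\chi)>1$, the oracle rejects all observations above $T$ with probability tending to one. Thus

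$$\mathrm{TD}(R^*_{\rho\alpha})\ge\{G+\chi-1-o_p(1)\}\nu.$$

Let $J$ be the number of observations in $(0,T+1]$ rejected by $R$. Given the data, their labels are independent, and by (7) each is non-null with probability at most $1-1/G+o(1)$. Fix a small $c>0$. On $\{J\le(G-c)\nu\}$, Chebyshev's inequality gives

$$\mathrm{TD}(R)\le\{\chi+(1-1/G)(G-c)+o_p(1)\}\nu.$$

As $G>1$, the power requirement in (2) forces $P_1\{J>(G-c)\nu\}\to1$.

The event $\{J>(G-c)\nu,\ J_1\le(\chi+c)\nu\}$ depends only on the observations, so its probability also tends to one under $P_2$. Under $P_2$, each of the $J$ rejections is null with conditional probability at least $1/(1+\psi)-o(1)$. Therefore

$$\liminf\mathrm{FDR}_{P_2}(R)\ge\frac{G-c}{(G+\chi)(1+\psi)}.$$

As $c\downarrow0$, the right side tends to $e^\ell/(G+\chi)>\alpha$, a contradiction. ∎

For attainability, we prove the following deterministic statement for each $\rho$ below the claimed value of $\rho^*$:

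**(C)** For all large $n$ and every model in the class, $R^*_{\rho\alpha}\subset\hat R$ on $\mathcal E_n$.

By Lemma 1 and Theorem 1, this implies (2). Scale equivariance allows us to take the true scale to be 1.

**Lemma 3.** *Let the true model $P_1\in\mathscr W$ have scale 1. Suppose that $\mathcal E_n$ holds and $R^*_{\rho\alpha}\not\subset\hat R$. Then there are $P_2\in\mathscr W$, with scale $s>1$, and $T>0$ such that*

$$\Delta(H_1,H_2)\le2r,\qquad T^2\le2\log\frac n{\rho\alpha},\qquad w_2\bar\Phi(T/s)=\frac{\bar\Phi(T)}\rho,\tag{8}$$

$$\hat H_n[t,\infty)\le\frac{\bar\Phi(t)}{\rho\alpha}\quad\text{for }0<t<T-1.\tag{9}$$

*Proof.* The oracle set is nonempty. It equals $\{i:X_i\ge t_*\}$, where $n\bar\Phi(t_*)=\rho\alpha|R^*_{\rho\alpha}|$. Hence $t_*>0$ and $t_*^2\le2\log\{n/(\rho\alpha)\}$.

If $\hat p(t)\le\alpha\hat H_n[t,\infty)$ for some $t\in(0,t_*]$, then $\hat R$ would contain all observations in $[t,\infty)$, because $\hat p$ is nonincreasing. So $\hat p(t)>\alpha\hat H_n[t,\infty)$ on $(0,t_*]$. In particular, $\hat p(t_*)>\bar\Phi(t_*)/\rho$.

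Let $T_0=\inf\{t>0:\hat p(t)>\bar\Phi(t)/\rho\}$. The inequality in (9) holds on $(0,T_0)$. Choose $0<t'\le\min(T_0+1,t_*)$ and $P_2\in\mathscr C$ with $w_2\bar\Phi(t'/s)>\bar\Phi(t')/\rho$. Then $s>1$. The reverse inequality holds at zero, so equality holds at some $T\in(0,t')$. Finally, $\Delta(H_1,H_2)\le2r$ because both models lie in $\mathscr C$. ∎

For a half-line $I$, the first part of (8) gives

$$|H_1(I)-H_2(I)|\le\min\{4r,\ 4rH_1(I)^{1/2}+4r^2\}.\tag{10}$$

*Proof of Theorem 2.* Since $\mathscr S(\varepsilon,0)\subset\mathscr A(\varepsilon)$, it suffices to prove attainability on the larger class and the lower bound on the smaller.

**Attainability.** Suppose that (C) fails along a subsequence, and apply Lemma 3. By (10), $H_1[-1,1]\le H_2[-1,1]+8r$. Since $w_1,w_2\ge1-\varepsilon$, this gives

$$2(1-\varepsilon)\{\bar\Phi(1/s)-\bar\Phi(1)\}\le\varepsilon+8r.$$

Thus $s\to1$ and $\delta\le\{1+o(1)\}(\varepsilon+8r)/\{2\phi(1)\}$. By (5) and (8),

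$$\log(1/\rho)\le\limsup(\log s+\delta T^2)\le\lambda/\phi(1)=\sqrt{2\pi e}\,\lambda.$$

This contradicts $\rho<\exp(-\sqrt{2\pi e}\,\lambda)$.

**Lower bound.** Let $\lambda>0$. Fix $0<g<1/\{2\phi(1)\}$ and $0<\tau<\sqrt{2\lambda}$, and put $\delta=g\varepsilon$ and $T=\tau/\sqrt\varepsilon$. Then $n\bar\Phi(T)\to\infty$, and $\kappa=\int(\phi_s-\phi)_+\sim2\phi(1)g\varepsilon$. Take the usual pair of overlapping contamination models,

$$w_1=w_2=\frac1{1+\kappa},\qquad q_1=\frac{(\phi_s-\phi)_+}{1+\kappa},\qquad q_2=\frac{(\phi-\phi_s)_+}{1+\kappa}.$$

Both $q_j$ are even, $h_1=h_2=\max(\phi,\phi_s)/(1+\kappa)$, and $q_2/\phi_s\le s-1$. Lemma 2 applies with $\psi=0$ and $\ell=g\tau^2$. Now let $g\uparrow1/\{2\phi(1)\}$ and $\tau^2\uparrow2\lambda$. ∎

*Proof of Theorem 3.* **Attainability.** Let $\rho$ be below the claimed value and put $\ell=\log(1/\rho)$. Suppose that (C) fails along a subsequence. Lemma 3 gives $P_1\in\mathscr S(\varepsilon,m)$, $P_2\in\mathscr S$ and $T$. Let $\mu_1\ge m$ and $\mu_2$ be the centres, and put $d=\mu_2-\mu_1$. We pass to further subsequences as needed.

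*(a) Scaling.* For fixed $t>0$, (10) gives $\bar\Phi(t/s)/2\le\bar\Phi(t)+o(1)$. Since $t$ can be arbitrarily large, $s\to1$. By (5) and (8), we may assume that

$$w_2\to w_\infty\in[1/2,1],\qquad\delta T^2\to L=\ell-\log w_\infty,\qquad\mu_1T\to A\in[0,\infty].$$

It follows that $T\to\infty$ and $1/\delta=O(\log n)$.

For fixed $x\in(0,1)$, we have $\bar\Phi(xT)\ge n^{-x^2-o(1)}$. So $r^2=O\{n^{-2c}\bar\Phi(xT)\}$ for some $c=c(x)>0$. As $\Delta(H_j,\hat H_n)\le3r$, (9) yields

$$\limsup\frac{\bar H_j(xT)}{\bar\Phi(xT)}\le\frac{e^\ell}\alpha,\qquad j=1,2.\tag{11}$$

*(b) One reflection.* Choose $x_0\in(0,1)$ with $w_\infty e^{Lx_0^2}>1$, and put $t_0=x_0T$. Suppose that $A=\infty$. Fix $K>0$ and put $y=t_0-2K/T$. By the symmetry of $Q_1$, eventually

$$\bar H_1(t_0)\ge Q_1(-\infty,2\mu_1-t_0]\ge H_1(-\infty,-y]-\bar\Phi(y).$$

Also $H_1(-\infty,-y]^{1/2}\ge\{w_2\bar\Phi(y/s)\}^{1/2}-2r$. By (6),

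$$\liminf\bar H_1(t_0)/\bar\Phi(t_0)\ge e^{2Kx_0}\left(w_\infty e^{Lx_0^2}-1\right).$$

For large $K$ this contradicts (11). Hence $A<\infty$ and $\mu_1\to0$.

*(c) Two reflections.* Define

$$D(y)=w_2\phi_s(y)-w_1\phi(y)=\phi(y)\left\{\frac{w_2}se^{\delta y^2}-w_1\right\},\qquad W(u)=\int_{u-2\mu_1}^uD(y)\,\mathrm dy.$$

Then $q_1=q_2+D+h_1-h_2$. Substitute this in $\bar Q_1(u)=Q_1(-\infty,2\mu_1-u]$, and use the evenness of $D$ and the symmetry of $Q_2$. We obtain

$$\bar Q_2(u)-\bar Q_2(u+2d)=W(u)+\Gamma(u),\tag{12}$$

where $\Gamma(u)=(H_1-H_2)(-\infty,2\mu_1-u]-(H_1-H_2)[u,\infty)$.

For $u\ge xT$, both half-lines have $H_1$-measure at most $\bar\Phi(xT-2\mu_1)+\bar H_1(xT)$, which is $O\{\bar\Phi(xT)\}$. Thus (10) gives

$$\sup_u|\Gamma(u)|\le8r,\qquad\sup_{u\ge xT}|\Gamma(u)|=O\{n^{-c}\bar\Phi(xT)\}.\tag{13}$$

By the choice of $x_0$, $W(t_0)\ge c'\mu_1\bar\Phi(t_0)$ for some $c'>0$. Condition 3 and (13) make the right side of (12) positive at $t_0$. Therefore $d>0$, and the left side of (12) equals $Q_2[u,u+2d]$ for every $u$.

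In particular, $W(\mu_1)\ge-8r$. Since $W(\mu_1)=\int_{-\mu_1}^{\mu_1}D$, this implies

$$(w_2/s)e^{\delta\mu_1^2}-w_1\ge-O(r/\mu_1).$$

Here $r/\mu_1=o(\delta)$, $w_1\to1$ and $e^{\delta\mu_1^2}/s=1-\{1+o(1)\}\delta$. Hence

$$w_2-w_1\ge\{1+o(1)\}\delta.\tag{14}$$

So $w_\infty=1$, $L=\ell$ and $\delta\le\{1+o(1)\}\varepsilon$. It follows that $\ell\le\liminf\varepsilon T^2\le2\lambda$ and $a\le A/\sqrt\ell<\infty$. This is a contradiction in cases (i) and (ii).

In case (iii), $\sqrt\varepsilon\,T\le(\sqrt\varepsilon/m)\mu_1T$ is bounded. We may assume that $\sqrt\varepsilon\,T\to\tau$ and $dT\to B\in[0,\infty]$. Then

$$0<\tau^2\le2\lambda,\qquad A\ge a\tau.\tag{15}$$

*(d) Total mass.* Put $Y=\log n$. For large $n$, both $\sup_{|u|\ge Y}|W(u)|$ and $\int_{|u|\ge Y}|W|$ are at most $r$. Integrating (12) over $[-Y,Y]$ gives

$$2d(1-w_2)\ge2\mu_1(w_2-w_1)-O(Yr).$$

Since $Yr=o(\mu_1\delta)$, (14) yields

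$$\varepsilon\ge(1-w_2)+(w_2-w_1)\ge\{1+o(1)\}\delta(1+\mu_1/d).$$

Therefore $B>0$ and

$$\tau^2\ge\ell(1+A/B).\tag{16}$$

*(e) Fourier transform.* Let $\widetilde W(\omega)=\int e^{i\omega u}W(u)\,\mathrm du$. We claim that

$$|\widetilde W(\omega)|=O(Yr)\quad\text{uniformly for }\omega\in\{\pi/d,2\pi/d,\dots\}.\tag{17}$$

By (12), $Q_2[u,u+2d]\le9r$ whenever $|u|\ge Y$. Put $V(u)=Q_2([u,u+2d]\cap[-Y,Y])$. For every $u$, the set $[u,u+2d]\setminus[-Y,Y]$ is covered by at most two intervals of the preceding kind. Hence $|V-W|\le26r$.

If $d\le Y$, then $V$ vanishes outside $[-3Y,Y]$, so $\int|V-W|=O(Yr)$. Since $V$ is a convolution with the indicator of an interval of length $2d$, its Fourier transform vanishes at the stated frequencies. If $d>Y$, then $V\le Q_2[-Y,-Y+2d]\le9r$, so $\int|W|=O(Yr)$. This proves (17).

On the other hand, direct calculation gives

$$|\widetilde W(\omega)|=\frac{2|\sin(\mu_1\omega)|}\omega\,e^{-\omega^2/2}\left|w_2e^{-s^2\delta\omega^2}-w_1\right|.$$

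Suppose that $B>\max(A,\pi\tau/\sqrt\lambda)$. We can then choose frequencies in (17) with $\omega/T\to v$, where $0<v<\min(\pi/A,\sqrt\lambda/\tau)$. If $B<\infty$, take $\omega=\pi/d$. If $B=\infty$, the spacing of the frequencies is $o(T)$, so any such $v$ is possible.

Along this choice, $\sin(\mu_1\omega)\to\sin(Av)>0$, the last factor tends to $1-e^{-\ell v^2}>0$, and $\omega^2/\log n\to v^2\tau^2/\lambda<1$. Thus $|\widetilde W(\omega)|\ge n^{-1/2+c''}$ for some $c''>0$, contradicting (17). We conclude that $B\le\max(A,\pi\tau/\sqrt\lambda)$. By (15),

$$A/B\ge\min(1,a\sqrt\lambda/\pi)=\theta.\tag{18}$$

*(f) The right tail.* For fixed $x\in(0,1)$ and $j\ge0$, (6) gives

$$W(xT+2jd)/\bar\Phi(xT)\to(e^{\ell x^2}-1)(e^{2Ax}-1)e^{-2jBx}.$$

Sum (12) over finitely many of the points $xT+2jd$, use (13), and let the number of terms increase. This gives

$$\liminf\bar H_2(xT)/\bar\Phi(xT)\ge e^{\ell x^2}+(e^{\ell x^2}-1)M(Ax,A/B).$$

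Comparing with (11) and letting $x\uparrow1$, we find

$$(1-e^{-\ell})M(A,A/B)\le(1-\alpha)/\alpha.$$

By (15), (16) and (18), $\ell\le2\lambda/(1+\theta)$ and $A\ge a\sqrt{(1+\theta)\ell}$. The monotonicity of $M$ now gives $\ell\le\ell_\alpha$. Hence $\rho$ is at least the value in (4), a contradiction. This proves (C).

**Lower bound in case (iii).** Fix $0<\ell<\min\{\ell_\alpha,2\lambda/(1+\theta)\}$. If $\theta=1$, put $\vartheta=1$; otherwise take $\vartheta\in(\theta,1)$. For $0<g<1/(1+\vartheta)$, define

$$\Psi(z)=(1-e^{-gz^2})M(az,\vartheta),\qquad\Psi(0)=0.$$

This function is continuous and increasing. Choose $\vartheta$ and $g$ so close to $\theta$ and $1/(1+\theta)$ that $\tau=\sqrt{\ell/g}$ satisfies $\tau^2<2\lambda$ and $\Psi(\tau)<(1-\alpha)/\alpha$. Choose $c_0>0$ with $(1+\vartheta)(g+c_0)<1$, and set

$$\delta=g\varepsilon,\qquad T=\tau/\sqrt\varepsilon,\qquad\mu_1=m,\qquad d=m/\vartheta,\qquad\mu_2=\mu_1+d.$$

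Then $n\bar\Phi(T)\to\infty$, and $\mu_2\ge2m\ge ms$ eventually.

*(a) Construction.* In this part, let

$$D(x)=(1+c_0\varepsilon)\phi(x/s)-\phi(x)>0,\qquad\xi(x)=D(x-2\mu_1)-D(x),$$

$$U(x)=\sum_{j\ge0}\xi(x+2jd),\qquad\Pi(x)=\sum_{j\in\mathbb Z}\xi(x+2jd).$$

Since $\xi(2\mu_1-x)=-\xi(x)$, we have

$$U(2\mu_2-x)=U(x)-\Pi(x),\qquad(U+D)(2\mu_1-x)=(U+D)(x)-\Pi(x).$$

Consequently, the functions

$$\tilde q_1=U+D-\Pi1_{(-\infty,\mu_1)},\qquad\tilde q_2=U-\Pi1_{(-\infty,\mu_2)}$$

are symmetric about $\mu_1$ and $\mu_2$, respectively. Put $\tilde h_1=\phi+\tilde q_1$ and $\tilde h_2=(1+c_0\varepsilon)s\phi_s+\tilde q_2$. Then

$$\tilde h_1-\tilde h_2=\Pi1_{[\mu_1,\mu_2)}.\tag{19}$$

*(b) Positivity and mass.* We have $U(x)=-\int_{\Omega_x}D'$, where $\Omega_x$ is the union of the nonoverlapping intervals $[x+2jd-2\mu_1,x+2jd]$, $j\ge0$. Here

$$-D'(y)=y\phi(y)\left\{(1+c_0\varepsilon)(1-2\delta)e^{\delta y^2}-1\right\},$$

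which is nonnegative on $[2,\infty)$ for large $n$. Hence

$$0\le U(x)\le D(x-2\mu_1),\qquad x\ge3.\tag{20}$$

Let $D_0(x)=(c_0+gx^2)\phi(x)$. Then $D'/\varepsilon\to D_0'$ in $L_1$. The set $\Omega_x$ fills a fraction $\vartheta$ of each period, and the period $2d$ tends to zero. Approximating $D_0'$ by step functions shows that $U/\varepsilon\to\vartheta D_0$ uniformly.

Thus $U\ge0$ on $[0,\infty)$ eventually, and both $\tilde q_j$ are nonnegative by symmetry. By (20) and dominated convergence,

$$\int\tilde q_2\sim\vartheta(c_0+g)\varepsilon,\qquad\int\tilde q_1\sim(1+\vartheta)(c_0+g)\varepsilon.$$

Dividing each $\tilde h_j$ by its integral gives models $P_1,P_2\in\mathscr S(\varepsilon,m)$ with scales $1$ and $s$, and with $\limsup(1-w_j)/\varepsilon<1$.

*(c) Hellinger distance.* If $\vartheta=1$, the sum defining $\Pi$ telescopes to zero. If $\vartheta<1$, then $\lambda<\infty$ and $d^2\log n\to\pi^2\theta^2/\vartheta^2<\pi^2$. The Fourier transform of $\xi$ vanishes at zero and is $O(e^{-\omega^2/2})$, so Poisson summation gives

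$$\sup|\Pi|=O\left(d^{-1}e^{-\pi^2/(2d^2)}\right)=o(n^{-1/2}).$$

On $[\mu_1,\mu_2]$, $\tilde h_1\ge\phi$ is bounded away from zero. By (19), $\int(\tilde h_1^{1/2}-\tilde h_2^{1/2})^2=o(1/n)$. Both square roots have $L_2$-norm at least one, and projection onto the unit ball is a contraction. The same bound therefore holds after normalization.

*(d) Density ratios.* We claim that, uniformly on $[0,T+1]$,

$$\tilde q_2(x)/\phi(x/s)=\Psi(x\sqrt\varepsilon)+o(1).\tag{21}$$

It suffices to consider sequences with $x\sqrt\varepsilon\to z\in[0,\tau]$.

Suppose that $z=0$. On $[0,3]$, $\tilde q_2=O(\varepsilon)$. For $x\ge3$, (20) bounds the ratio by $e^{2\mu_1x}\{(1+c_0\varepsilon)e^{\delta x^2}-1\}$, which tends to zero.

Suppose that $z>0$. By (6),

$$\xi(x+2jd)/\phi(x/s)\to(1-e^{-gz^2})(e^{2az}-1)e^{-2jaz/\vartheta}.$$

These limits sum to $\Psi(z)$. The remainder of the series after $J$ terms is $U(x+2Jd)$. By (20), its ratio to $\phi(x/s)$ has upper limit at most $e^{2az-2Jaz/\vartheta}$, which vanishes as $J\to\infty$. This proves (21).

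By (19) and (21), uniformly on $[0,T+1]$,

$$h_1(x)/\phi(x)=e^{\delta x^2}\{1+\Psi(x\sqrt\varepsilon)\}+o(1).$$

Hence (7) holds with $\psi=\Psi(\tau)$. Finally, (20) gives

$$\bar H_1(T+1)=O[\bar\Phi\{(T+1-2\mu_1)/s\}]=o\{\bar\Phi(T)\}.$$

Lemma 2 yields $\rho^*\le e^{-\ell}$. Letting $\ell$ increase proves (4).

**Lower bound in case (ii).** We may assume that $\lambda>0$. For every $a'>0$, the class eventually contains $\mathscr S(\varepsilon,a'\sqrt\varepsilon)$, to which case (iii) applies. Let $a'\downarrow0$ with $\ell$ fixed. If $\lambda<\infty$, then $\theta\to0$ and the left side of (3) tends to zero. If $\lambda=\infty$, it tends to $1-e^{-\ell}<(1-\alpha)/\alpha$. In both cases $\ell_\alpha\to\infty$, and (4) tends to $e^{-2\lambda}$.

Case (i) needs no lower bound. ∎

*Proof of Corollary 1.* Suppose that (C) fails on $\mathscr S(1/j,m)$ for every $j\ge2$. Choose increasing $n_j$, with $\log n_j\ge j^2$, at which the inclusion fails on $\mathcal E_{n_j}$. This contradicts the attainability argument for Theorem 3 with $\varepsilon_{n_j}=1/j$ and $a=\lambda=\infty$. Hence (C) holds for some fixed $\varepsilon_0$.

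The second assertion follows from Theorem 2, because $\mathscr A(\varepsilon_0)$ eventually contains $\mathscr A\{(\log n)^{-1/2}\}$. ∎
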